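# Clamping Bounds and Graphs of Large Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

Weller and Jebara (2014) showed by clamping that Z ≤ L^ν Z_B for every pairwise model with L labels per variable. Here Z and Z_B are the true and Bethe partition functions, and ν is the size of a minimum feedback vertex set. We examine how far the exponent can be lowered when all cycles are long. For n variables and girth g, we prove that ν may be replaced by n log(1+ν/n) + 2n/g, whatever the potentials. As the girth grows with ν/n fixed and at most 1/2, this saves at least about ν²/3n. We then show that, with sufficiently many labels, the saving cannot exceed ν²/n to leading order, even at bounded degree and logarithmic girth. With only four labels, for each ε > 0 we construct models of bounded degree and logarithmic girth on which the exponent is at least (1−ε)ν. The constructions do not cover two or three labels.

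## 1 Introduction

The Bethe approximation is exact on trees, and its use elsewhere is commonly justified by the absence of short cycles. For several classes of model this reasoning is supported by theorems. For arbitrary pairwise potentials, the basic topological guarantee is that of Weller and Jebara (2014): if deleting ν variables removes every cycle, then Z_B underestimates Z by a factor of at most L^ν.

That guarantee takes no account of cycle lengths. Its tightness was shown using ν disjoint cycles, and a graph of girth g has room for at most n/g of these. When ν is proportional to n and g is large, the example therefore leaves open that the true exponent is far below ν. We show that the exponent can be lowered, but that in general the saving has only order ν²/n.

Notation is fixed in §2. In §3 we improve the bound for all pairwise models of large girth, by conditioning on randomly timed observations. In §4 we construct models of bounded degree and logarithmic girth that limit any further improvement. For 0 < ν/n ≤ 1/2 and large label sets, the two sections determine the best saving within a factor of 3, which tends to 2 as ν/n → 0. A second construction shows that large girth allows no constant-factor reduction of the exponent even for four labels. Two algebraic lemmas are proved in the Appendix.

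### 1.1 Related work

Ruozzi (2012) proved that Z_B ≤ Z for attractive binary models. Weller and Domke (2016) studied clamping for the mean field and tree-reweighted approximations, and Cosson and Shah (2021) gave topological guarantees for a tree-reweighted method. Asymptotic exactness of the Bethe formula on locally tree-like graphs is known for particular models (Dembo and Montanari, 2010; Dembo et al., 2013). For the permanent of an n×n matrix, Dong and Jain (2026) found the optimal error factor 2^{2n/g}. Our examples show that no bound of that form holds for general pairwise models.

Random conditioning is an established way to control correlations (Montanari, 2008; Raghavendra and Tan, 2012), and Jain et al. (2019) applied it to variational free energies. The argument of §3 belongs to this family.

Our examples encode codes on graphs in the sense of Tanner (1981). Kopparty and Tamo (2026) obtained such codes with many more codewords than constraint counting predicts, on graphs of growing degree. Tan and Zhu (2026) use Frobenius identities on graph covers to a similar end. We need bounded degree and logarithmic girth together, and prove the required coding statements in full. Our graphs are in the spirit of Lazebnik and Ustimenko (1995), and the digit argument in Lemma 10 is adapted from Guo et al. (2013). Lemma 8 uses elementary forms of the Lang map and the Cartier operator (Lang, 1956; Cartier, 1957). It was suggested by the supersingular curves on Hilbert modular surfaces (Bachmat and Goren, 1999), though its proof needs no geometry.

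## 2 Preliminaries

A pairwise model has a simple graph G on n vertices, variables X_i with L_i ≥ 2 labels, and distribution p(x) = e^{−E(x)}/Z. The energy E is a sum of finite singleton and edge terms. We assume that G has a cycle, and write g for its girth and Δ for its maximum degree. Logarithms are natural unless a base is shown.

With H for entropy and I for mutual information, the Bethe entropy and partition function are

$$S_B(\tau)=\sum_i H_\tau(X_i)-\sum_{ij\in G} I_\tau(X_i;X_j),\qquad \log Z_B=\max_{\tau\in Q}\,[S_B(\tau)-\mathbb E_\tau E].$$

The usual choice of Q is the local polytope. All our results hold for any compact Q between the marginal and local polytopes. We write err = log Z − log Z_B.

### 2.1 Clamping and conditioning

**Definition 1.** Give vertex i weight log L_i, and let N = Σ_i log L_i. A *feedback vertex set* (FVS) is a set of vertices meeting every cycle. We write ν for the least size and ν_w for the least weight of an FVS.

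Theorem 4 of Weller and Jebara (2014) gives err ≤ ν_w. We use the following form of their clamping argument, which allows conditioning on any observation. Let S_B(X|U) be the Bethe entropy with every term conditioned on U.

**Lemma 2.** *If X ∼ p and U is any discrete random variable on the same space, then err ≤ H(X) − S_B(X|U).*

*Proof.* For each value of U, the conditional marginals of X lie in Q. Averaging their Bethe objectives gives log Z_B ≥ S_B(X|U) − 𝔼E. Subtract this from log Z = H(X) − 𝔼E. □

## 3 A Stronger Bound at Large Girth

**Theorem 3.** *Every pairwise model satisfies*

$$\mathrm{err}\le \min\Big\{N\log\Big(1+\frac{\nu_w}{N}\Big),\ \Big(1-\frac1\Delta\Big)\nu_w\Big\}+\frac{2N}{g}.$$

*Proof.* Let S be an FVS of weight ν_w. We show that a large error forces the variables in S to be correlated, which makes them cheaper to clamp.

*Cutting the forest.* Root each tree of G−S and classify its vertices by depth modulo r = ⌈g/2⌉. Let R be the lightest class, so that H(X_R) ≤ 2N/g. Each tree of G−S−R has diameter at most 2r−4. Since 2r−2 < g, no vertex of S has two edges to the same such tree.

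Call these trees, together with the single vertices of S, *blocks*. The trees are independent given X_{S∪R}, so

$$H_0:=H(X|X_{S\cup R})=\sum_b H(X_b|X_{S\cup R}),$$

where b ranges over blocks. Under any distribution, the chain rule along a tree b gives

$$\sum_{i\in b}H(X_i)-\sum_{ij\subseteq b}I(X_i;X_j)\ge H(X_b), \tag{1}$$

where the second sum is over the edges of b.

*The observations.* For each block b, draw an infinite sequence of samples from the law of X_b given X_{S∪R}. All samples are conditionally independent of each other and of X, given X_{S∪R}. For a block {v} with v ∈ S, every sample equals X_v.

Release the samples of each block at the times of an independent Poisson process of rate 1. Let U_t consist of X_R and the lists of samples released by time t. Define

$$F(t)=H(X_S|U_t),\qquad h(t)=\sum_{v\in S}H(X_v|U_t),\qquad C(t)=h(t)-F(t)\ge0.$$

The next sample of block b has the same joint law with (X_S,U_t) as X_b does. Differentiating the Poisson average therefore gives, for any function W of X_S,

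$$\frac{d}{dt}H(W|U_t)=-\sum_b I(W;X_b|U_t). \tag{2}$$

In particular, −F′ ≤ N.

Put δ = err − H(X_R), and note that H(X) = H(X_R) + F(0) + H_0. Lemma 2 with U = X_{S∪R}, together with (1), yields

$$\delta\le F(0)\le \nu_w-C(0). \tag{3}$$

*The first bound.* Given U_t, vertices and edges touching R contribute nothing to the Bethe entropy. Every other edge outside the blocks joins some v ∈ S to a block b ≠ {v}, and distinct edges give distinct pairs (v,b). By (1),

$$S_B(X|U_t)\ge\sum_bH(X_b|U_t)-\sum_{v\in S}\sum_{b\ne\{v\}}I(X_v;X_b|U_t).$$

We have H(X_b|U_t) = H(X_b|X_{S∪R}) + I(X_S;X_b|U_t). So by (2), the first sum is H_0 − F′ and the double sum is −h′ − h. Hence S_B(X|U_t) ≥ H_0 + h + C′, and Lemma 2 gives

$$\delta\le F(0)-F(t)-C(t)-C'(t)\le Nt-C(t)-C'(t).$$

We may assume δ > 0. Multiply by e^t, integrate over [0, δ/N], and use C ≥ 0:

$$C(0)\ge\int_0^{\delta/N}e^t(\delta-Nt)\,dt=N(e^{\delta/N}-1)-\delta .$$

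With (3), this gives δ ≤ N log(1+ν_w/N).

*The second bound.* Condition only on X_R, and suppress this from the notation. For A ⊆ S, let C_A = Σ_{v∈A} H(X_v) − H(X_A). If A is the set of neighbors in S of a tree b, then

$$\sum_{v\in A}I(X_v;X_b)\le C_A+I(X_A;X_b)\le C_A+H(X_b)-H(X_b|X_S).$$

For an edge A = {u,v} inside S, we have I(X_u;X_v) = C_A. So S_B(X|X_R) ≥ H_0 + h(0) − Σ_A C_A, with one set A for each tree and each such edge.

Each vertex lies in at most Δ of these sets. Add singletons, for which C_A = 0, until each lies in exactly Δ. Shearer's inequality (Chung et al., 1986) then states that Σ_A H(X_A) ≥ ΔH(X_S), so Σ_A C_A ≤ ΔC(0). Lemma 2 gives δ ≤ (Δ−1)C(0). With (3), we obtain δ ≤ (1−1/Δ)ν_w. □

## 4 Models of Logarithmic Girth with Nearly Maximal Error

Throughout, ℓ = 2^s ≥ 16, q = ℓ², and 𝔽 is the field with q elements. We prove two results.

**Theorem 4.** *Fix an integer d with 14ℓ ≤ d ≤ q, and put α = d/(q+d). There is an L, depending only on q and d, with the following property. For every k ≥ 2, some model with n = (q+d)q^{16k−2} variables, L labels per variable, maximum degree q and girth greater than k satisfies*

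$$\alpha-\frac1q\le\frac\nu n\le\alpha,\qquad \mathrm{err}\ge\Big(1-\alpha-\frac{13\ell}{d}\Big)\,\alpha n\log L .$$

**Theorem 5.** *For every ε > 0 there are Δ and c > 0, and arbitrarily large models with four labels per variable, maximum degree at most Δ, girth at least c log n and ν ≥ cn, such that err ≥ (1−ε)ν log 4.*

In both families the potentials are strictly positive, and their strength does not grow with n.

### 4.1 What would suffice for a small Bethe partition function

A *test owned by variable i* is an equation φ(X_i) = ψ with values in 𝔽, where ψ is a constant or a function of one neighbor of i. In the second case we say that the edge to that neighbor carries the test.

**Lemma 6.** *Suppose that the energy is 3 log q times the number of failed tests, out of M tests in all. Suppose also that each edge carries at most one test, and that each X_i is determined by the values φ(X_i) of the tests it owns. Then log Z_B ≤ M/q².*

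*Proof.* Fix τ in the local polytope, and for each test put D = φ(X_i) − ψ. If the test is carried by ij, then

$$H(\varphi(X_i))=I(\varphi(X_i);\psi)+H(\varphi(X_i)|\psi)\le I(X_i;X_j)+H(D).$$

If ψ is constant, then H(φ(X_i)) = H(D). Also, H(X_i) is at most the sum of H(φ(X_i)) over the tests owned by i. Hence S_B(τ) ≤ Σ H(D), summed over all tests.

By the Gibbs variational principle, each test satisfies

$$H(D)-3\log q\cdot\Pr(D\ne0)\le\log\big(1+(q-1)q^{-3}\big)\le q^{-2}.$$

Summing over tests proves the claim. □

Each configuration that passes every test contributes 1 to Z. We therefore seek systems of this kind with large girth and many solutions.

### 4.2 Points, lines and interpolation

For a scalar or matrix over 𝔽, a bar denotes raising each entry to the power ℓ. For z ∈ 𝔽, let

$$v_z=\begin{pmatrix}1\\ z\end{pmatrix}\begin{pmatrix}\bar z&1\end{pmatrix},\qquad\text{so that}\qquad v_z\bar v_{z'}=(\bar z+\bar z')\begin{pmatrix}1\\ z\end{pmatrix}\begin{pmatrix}z'&1\end{pmatrix}. \tag{4}$$

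Thus an alternating product $v_{z_1}\bar v_{z_2}v_{z_3}\cdots$ vanishes exactly when two consecutive indices agree.

Let Γ be the group of 4×4 matrices over 𝔽[T]/(T^{k+1}) that equal the identity modulo T. Its q^{16k} elements are our *points*. Let π(γ) be the upper right 2×2 block of the coefficient of T in γ. This is a homomorphism onto the additive group of 2×2 matrices over 𝔽, so all its fibers have the same size. Put

$$u_z(a)=I+T\begin{pmatrix}0&av_z\\ \overline{av_z}&0\end{pmatrix},\qquad a\in\mathbb F.$$

By (4), u_z(a)u_z(a′) = u_z(a+a′). A *z-line* is a coset {γu_z(a) : a ∈ 𝔽}. Along it, π(γu_z(a)) = π(γ) + av_z. The *degree* of a function on this line is its degree as a polynomial in a.

**Lemma 7.** *Every cycle in the incidence graph of points and lines contains more than k points.*

*Proof.* A cycle through r points gives u_{z_1}(a_1)⋯u_{z_r}(a_r) = I, with all a_i nonzero and consecutive z_i distinct. If r ≤ k, the coefficient of T^r in this product has the block $(a_1v_{z_1})\overline{(a_2v_{z_2})}(a_3v_{z_3})\cdots$. This block is nonzero by (4), a contradiction. □

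The next lemma is the main algebraic step. Its degree bound does not depend on k, which lets the girth grow while q stays fixed.

**Lemma 8.** *Let ρ = 6ℓ+3. For every point γ₀ there is a function f: Γ → 𝔽, of degree at most ρ on every line, such that f(γ₀) = 1 and f vanishes at all other points γ with π(γ) = π(γ₀).* (Proof in the Appendix.)

### 4.3 The saving is at most ν²/n

*Proof of Theorem 4.* Put ξ = π₁₁ + π₁₂ and ζ = π₁₁. On a 0-line, ξ runs through 𝔽 and ζ is constant. On a 1-line the roles are reversed. Each value of (ξ,ζ) is taken by m = q^{16k−2} points.

*The graph.* Choose B ⊆ 𝔽 of size d. The left vertices are the dm 0-lines with ζ ∈ B, and the right vertices are all qm 1-lines. Each point with ζ ∈ B is an edge joining its two lines. Left degrees are q and right degrees are d. The girth exceeds k by Lemma 7.

The left side is an FVS, so ν ≤ dm = αn. An FVS must remove at least qdm − n edges, so ν ≥ αn − n/q.

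*The model.* Let K = ⌊qd/(q+d)⌋, so that ρ < K ≤ d. Labels are polynomials over 𝔽 of degree less than K, giving L = q^K. The edge γ tests whether the left label at ξ(γ) equals the right label at ζ(γ). The energy is as in Lemma 6.

*Bounding Z_B.* Form a grid with d rows indexed by B and q columns indexed by 𝔽. In row j = 0,…,d−1, mark the columns numbered jK,…,jK+K−1 modulo q. Each column receives at most ⌈dK/q⌉ ≤ d−K marks.

Give the test on γ to its left endpoint if the cell (ζ(γ),ξ(γ)) is marked, and to its right endpoint otherwise. Every variable then owns evaluations at K or more distinct arguments, and these determine its label. Lemma 6 gives log Z_B ≤ qdm/q² ≤ m.

*Bounding Z.* Choose A₀ ⊆ 𝔽 and B₀ ⊆ B, each of size K−ρ. Let Γ₀ be the set of (K−ρ)²m points with (ξ,ζ) ∈ A₀×B₀. For γ₀ ∈ Γ₀, take the function of Lemma 8. Multiply it by the Lagrange polynomial in ξ that selects ξ(γ₀) from A₀, and by the one in ζ that selects ζ(γ₀) from B₀.

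The product has degree less than K on all 0-lines and 1-lines, so it defines a configuration passing every test. On Γ₀ it is the indicator of γ₀. These configurations are therefore linearly independent, and since the tests are linear,

$$\log_L Z\ge (K-\rho)^2m/K\ge(K-2\rho)m .$$

Finally, K ≥ (1−α)d − 1, log L ≥ 1 and 2ρ+2 ≤ 13ℓ. So err/log L ≥ ((1−α)d − 13ℓ)m, as claimed. □

To compare the two directions, consider sequences of models with a fixed number L of labels, girth tending to infinity and ν ≤ αn. Let Λ(α) be the supremum of lim sup err/(n log L) over all L and all such sequences. The original clamping bound gives Λ(α) ≤ α.

**Corollary 9.** *For 0 < α ≤ 1/2,*

$$\alpha-\alpha^2\ \le\ \Lambda(\alpha)\ \le\ \log(1+\alpha)\ \le\ \alpha-\alpha^2/3 .$$

*Proof.* For the lower bound, apply Theorem 4 with d = ⌊αq/(1−α)⌋, letting first k and then ℓ tend to infinity. The middle bound is Theorem 3. The last follows from log(1+α) ≤ α − α²/2 + α³/3. □

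The dependence on degree can also be bracketed. Let q = 16^j with j ≥ 4, and take d = q^{3/4}. Theorem 4 then gives err ≥ (1−14Δ^{−1/4})ν_w, against the upper bound (1−1/Δ)ν_w + 2N/g of Theorem 3.

### 4.4 Four labels

**Lemma 10.** *The incidence matrix of all points and lines has rank at most θ|Γ| over 𝔽₂, where θ = (1−2^{−12})^{⌊(s−1)/3⌋}.* (Proof in the Appendix.)

*Proof of Theorem 5.* Choose A ⊆ 𝔽 of size r = q/2 and a bijection z: A×{1,2} → 𝔽. Let S = {γ : π₁₂(γ) ∈ A}, so that |S| = |Γ|/2. The (1,2) entry of every v_z is 1, so π₁₂ takes each value once on each line. Every line thus contains r points of S.

To each (γ,j) ∈ S×{1,2}, assign the line through γ with direction z(π₁₂(γ),j). The direction determines j and π₁₂(γ), and the line then determines γ. So no line is assigned twice.

Give each γ ∈ S a variable X_γ = (X_γ¹, X_γ²) ∈ 𝔽₂². For each (γ,j), list the points of S on its line as γ₁,…,γ_r, with γ_r = γ. Add a path of new variables Y_i = (a_i,b_i) ∈ 𝔽₂², for 1 ≤ i ≤ r, and join Y_i to X_{γ_i}. Impose the following tests, with energy as in Lemma 6.

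| Test | Owner |
|---|---|
| a₁ = 0 | Y₁ |
| a_i = b_{i−1}, for i > 1 | Y_i |
| a_i + b_i = X_{γ_i}^j, for i < r | Y_i |
| b_r = 0 | Y_r |
| X_γ^j = a_r + b_r | X_γ |

There are n = (q+1)|S| variables, and the maximum degree is q. The set S is an FVS. Contracting the paths turns any cycle into a closed trail in the incidence graph, so the girth exceeds k by Lemma 7.

Each variable owns two tests, whose values determine it. Lemma 6 gives log Z_B ≤ 2n/q² ≤ 4|S|/q.

The tests on a path can all be passed exactly when Σ_i X_{γ_i}^j = 0. For each j, these equations form a submatrix of the incidence matrix. By Lemma 10, their common solution space has dimension at least 2|S| − 2θ|Γ|. Hence

$$\mathrm{err}\ge(1-2\theta-4/q)\,|S|\log4 .$$

Fix s so large that 2θ + 4/q ≤ min(ε, 1/2), and let k grow. Since ν ≤ |S|, the error bound follows. Since err ≤ ν log 4, we also have ν ≥ |S|/2 = n/(2q+2). Finally, log n = O(k). □

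## 5 Discussion

Theorem 5 shows that the number κ of vertex-disjoint cycles cannot replace ν, even up to a constant factor. Its models have κ ≤ n/g = O(n/log n), so err = Ω(κ log κ). Conversely, every graph has ν = O(κ log(κ+1)) (Erdős and Pósa, 1965), so this order is the largest possible with four labels.

The same models limit clamping as an algorithm. A clamped sub-model has Bethe partition function at most Z_B. Any scheme that sums M such values, however adaptively it branches, therefore returns at most MZ_B. To come within a constant factor of Z it needs Ω(4^{(1−ε)ν}) sub-models, while 4^ν already give the exact answer.

Three gaps remain. Corollary 9 places the coefficient of α², for small α, between 1/2 and 1 without identifying it. The relative saving due to bounded degree is bracketed only between Δ^{−1} and O(Δ^{−1/4}). Finally, we do not know whether frustrated binary pairwise models of bounded degree and growing girth can have err proportional to n.

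## Appendix: Proofs of the Algebraic Lemmas

All arithmetic in 𝔽 has characteristic 2. We use Lucas's theorem: $\binom ij$ is odd exactly when every binary digit of j is at most the corresponding digit of i.

### A.1 Proof of Lemma 8

*A formal power series.* For a 2×2 matrix Y and j ≥ 0, raise each entry of Y to the power ℓ^j. Place the result in the upper right block of an otherwise zero 4×4 matrix if j is even, and in the lower left block if j is odd. Multiply by T, and call the result W_j(Y). Each W_j is additive, and W_i(Y)W_j(Y′) = 0 when i and j have the same parity.

Let Ω be a 2×2 matrix of indeterminates ω₁,…,ω₄, and define

$$M_j=I+W_j(\Omega)+W_{j+2}(\Omega),\qquad \Phi=\cdots M_2M_1M_0 .$$

The product converges as a formal power series in the ω_i, and its constant term is I.

Fix a direction v = v_z. Extend v to a basis v, w₁, w₂, w₃ of the 2×2 matrices over 𝔽. Change variables by writing Ω = xv + Y, where Y = Σ y_i w_i. We claim that:

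**(a)** every monomial x^i y^μ in Φ satisfies i ≤ 2ℓ|μ| + ℓ, where |μ| is the total degree in y;

**(b)** Φ(x+a, y) = u_z(a)Φ(x,y) for all a ∈ 𝔽.

By (a), each coefficient of y^μ is a polynomial in x, so the substitution in (b) is well defined.

Put V_j = I + W_j(xv) + W_{j+1}(xv). By (4), all products W_i(xv)W_j(x′v) vanish. Hence V_j² = I and V_{j+1}V_j = I + W_j(xv) + W_{j+2}(xv). It follows that

$$M_j=V_{j+1}C_jV_j,\qquad\text{where } C_j=I+V_j\big(W_j(Y)+W_{j+2}(Y)\big)V_j .$$

The partial products telescope to M_{J−1}⋯M₀ = V_J C_{J−1}⋯C₀V₀. Since V_J → I,

$$\Phi=\cdots C_2C_1C_0V_0 . \tag{5}$$

Each monomial of C_j − I has degree at most 2ℓ^{j+1} in x and at least ℓ^j in y. The factor V₀ has degree at most ℓ in x. This proves (a), and shows that each coefficient of y^μ depends on only finitely many factors of (5).

Let u = u_z(a), so that u² = I. Since av has entries in 𝔽, we have W_j(av) + W_{j+1}(av) = u − I for every j. Substituting x+a for x therefore sends V_j to uV_j = V_j u, and C_j to uC_j u. Inserting this in (5) proves (b).

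*The function.* Regard a matrix as the list of coefficients of 1, T,…,T^k in its entries. Let χ be a polynomial over 𝔽 in these coefficients that equals the indicator of γ₀ on Γ. Let D be its total degree, and choose a power P of q with P > ℓD. Number the entries of π in the same way as those of Ω, and put

$$\Psi_\gamma=\chi(\gamma\Phi)\prod_{i=1}^4\big(\omega_i+\pi_i(\gamma)-\pi_i(\gamma_0)\big)^{P-1}.$$

Define f(γ) to be the coefficient of (ω₁ω₂ω₃ω₄)^{P−1} in Ψ_γ. If π(γ) = π(γ₀), this is the constant term of χ(γΦ), namely χ(γ). So f has the required values.

*The degree on a line.* Fix z and use the coordinates (x,y) above. Consider the coefficients of (ω₁ω₂ω₃ω₄)^{P−1} and of (xy₁y₂y₃)^{P−1}, as linear functionals on forms of degree 4(P−1). Since P is a power of 2, the P-th powers of either set of coordinates generate the same ideal. The kernel of each functional is the part of that ideal in degree 4(P−1). The two functionals therefore differ by a nonzero constant, and we may use the second.

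Let Σ c_i x^i be the coefficient of (y₁y₂y₃)^{P−1} in Ψ_γ. By (a), its degree is at most

$$6\ell(P-1)+\ell D+4(P-1)\le(6\ell+5)(P-1). \tag{6}$$

By (b), $\Psi_{\gamma u_z(a)}(x,y)=\Psi_\gamma(x+a,y)$. So, up to that constant, f(γu_z(a)) equals

$$\sum_i c_i\binom{i}{P-1}a^{i-P+1}=\sum_j c_{jP+P-1}\,a^{jP}=\sum_j c_{jP+P-1}\,a^{j}.$$

Here we used Lucas's theorem and a^P = a. By (6), a nonzero term has jP ≤ (6ℓ+4)(P−1), so j ≤ 6ℓ+3. □

### A.2 Proof of Lemma 10

A 0/1 matrix has the same rank over 𝔽₂ as over 𝔽. It therefore suffices to find (1−θ)|Γ| independent functions Γ → 𝔽 that sum to zero on every line.

Choose ⌊(s−1)/3⌋ disjoint triples of consecutive binary positions among s+1,…,2s−1. Call a monomial $\pi_1^{e_1}\cdots\pi_4^{e_4}$, with 0 ≤ e_i < q, *good* if all four exponents have zero digits throughout one of these triples. There are exactly (1−θ)q⁴ good monomials.

We claim that a good monomial, multiplied by any function of degree at most ρ on a line, sums to zero on that line. By Lucas's theorem, the product is a combination of powers a^{j+e}. Here 0 ≤ j ≤ ρ and e = e′₁+⋯+e′₄, with each e′_i digitwise at most e_i.

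The sum of a^{j+e} over 𝔽 vanishes unless j+e = c(q−1) for a positive integer c. In that case c ≤ 4 and e = cq − (c+j), with 1 ≤ c+j ≤ 8ℓ. So the digits of e in positions s+3,…,2s−1 are all 1.

Now let h, h+1, h+2 be a triple on which all the e_i vanish. The parts of the e′_i below position h sum to less than 2^{h+2}. So digit h+2 of e is 0. Since s+3 ≤ h+2 ≤ 2s−1, this is a contradiction, and the claim follows.

The good monomials are independent functions on 𝔽⁴. Hence there is a set A ⊆ 𝔽⁴ of size (1−θ)q⁴ on which they span all functions. For each γ₀ with π(γ₀) ∈ A, take a combination of good monomials that restricts on A to the indicator of π(γ₀), and multiply it by the function of Lemma 8.

By the claim, this product sums to zero on every line. On π^{−1}(A) it is the indicator of γ₀. These (1−θ)|Γ| functions are therefore independent. □
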